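\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\priv}{\mathrm{priv}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Minimax Rates for Differentially Private Convex Learning with Low Noise}
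\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private learning can be more accurate when some model has small risk. We determine by how much, for nonnegative convex Lipschitz losses with $\alpha$-H\"older gradients, $\alpha\in[0,1]$. Suppose that the optimal risk is at most $\tau\in[0,1]$. In the usual range of privacy parameters, the minimax excess risk of $(\epsilon,\delta)$-differentially private learning from $n$ examples in dimension $d$ is, when below one, of order
\[
\frac{\min\{d^{\frac{1-\alpha}{4}}\sqrt{\tau},\ \tau^{\frac{\alpha}{1+\alpha}}\}}{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}.
\]
The upper and lower bounds match up to universal constants, for both pointwise and pairwise losses, and the rate is attained without knowing $\tau$. Differentially private stochastic gradient descent attains it up to a logarithmic factor. We also show that the second term is necessary even for smooth losses with zero optimal risk.
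\end{abstract}

\section{Introduction}

Stochastic gradient descent with Gaussian gradient perturbation (DP-SGD) is the standard way to train a model under differential privacy (DP) \cite{DMNS}. Its worst-case accuracy for convex Lipschitz losses is well understood. With $n$ examples in dimension $d$, the optimal excess population risk under $(\epsilon,\delta)$-DP is of order $n^{-1/2}+P$, where $P=\sqrt{d\log(1/\delta)}/(n\epsilon)$ \cite{BFTT,BST}.

Many problems are far from the worst case because some model fits the data well. Wang, Lei, Ying and Zhou \cite{WLYZ} considered problems whose optimal risk is zero. For pointwise and pairwise losses with $\alpha$-H\"older gradients, they bounded the excess risk of DP-SGD by
\begin{equation}\label{eq:old}
O\big(n^{-\frac{1+\alpha}{2}}+P\big).
\end{equation}
This bound brings no gain at $\alpha=0$ and comes without a matching lower bound. For a positive optimal risk, their theorems return to the rate $n^{-1/2}+P$. What is the best excess risk of a private algorithm when the optimal risk is at most $\tau$?

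We answer this question up to universal constants. For $\epsilon\le1$ and $e^{-d}\le\delta\le n^{-2}$, the minimax rate is the smaller of $1$ and
\begin{equation}\label{eq:new}
\frac{\min\{d^{\frac{1-\alpha}{4}}\sqrt{\tau},\ \tau^{\frac{\alpha}{1+\alpha}}\}}{\sqrt n}+P .
\end{equation}
Theorem~\ref{thm:main} also covers pure privacy and large $\epsilon$. The contributions are the following.
\begin{itemize}[leftmargin=6mm]
\item We prove the upper bound for all $\alpha,\tau\in[0,1]$, with one argument for pointwise and pairwise learning. DP-SGD attains it up to a factor $\log^{3/2}(nd)$. A regularized exponential mechanism attains it with no extra factor, and can be tuned without knowing $\tau$. In the stability analysis of \cite{WLYZ}, the privacy noise cancels. In ours, it makes an $\alpha$-H\"older smooth loss generalize like a smooth loss with constant $d^{(1-\alpha)/2}$.
\item We prove the matching lower bound. In particular, the term $P$, including its dependence on $\delta$, is necessary for smooth losses with zero optimal risk. Hence \eqref{eq:old} is optimal for $\alpha=1$, while for $\alpha<1$ it is polynomially loose when $d$ is small.
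\end{itemize}

\begin{table}[t]
\centering\small
\caption{Excess risk when the optimal risk is at most $\tau$, with $\epsilon\le1$ and $P=\sqrt{d\log(1/\delta)}/(n\epsilon)$.}\label{tab}
\begin{tabular}{c|cccc}
\hline
\textbf{Work}&\textbf{Private}&\textbf{Loss}&\textbf{Noise level}&\textbf{Utility}\\
\hline
\cite{BFTT}&yes&Lipschitz&any&$O(n^{-1/2}+P)$\\
\cite{WLYZ}&yes&$\alpha$-H\"older&$\tau=0$&$O(n^{-(1+\alpha)/2}+P)$\\
\cite{BST} with \cite{WLF}&yes&Lipschitz&any&$O((d\log(1/\delta))^{1/4}\sqrt{\tau/n}+P)$\\
\cite{ACCD} (empirical risk)&yes&smooth&$\tau=0$&$\Omega(\frac{d}{n\epsilon})$ if $\delta=0$; $\Omega(\frac1{n\epsilon})$ if $\delta>0$\\
\cite{SST}&no&smooth&any&$O(\sqrt{\tau/n}+1/n)$\\
\cite{Sak}&no&Lipschitz&any&$O(d^{1/4}\sqrt{\tau/n}+\sqrt d/n)$\\
\hline
This paper&yes&$\alpha$-H\"older&any&\eqref{eq:new}, upper and lower bound\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

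We discuss non-private results first and private ones second. Table~\ref{tab} lists the closest bounds.

Without privacy, \cite{SST} obtained the rate $1/n+\sqrt{\tau/n}$ for smooth losses from a self-bounding property of gradients, and \cite{LY} applied that property to H\"older smooth losses. The dimension-free branch $\tau^{\alpha/(1+\alpha)}/\sqrt n$ of \eqref{eq:new} rests on the same idea. Recently, \cite{Sak} determined the small-loss regret of online convex optimization for Lipschitz losses. Online-to-batch conversion of that result gives the non-private case $\alpha=0$ of our other branch.

For private pointwise learning under interpolation, \cite{ACCD} proved the lower bound $d/(n\epsilon)$ for pure DP. For $\delta>0$ their bound is $1/(n\epsilon)$, obtained in dimension one. The work \cite{AFKT} gave normalized regret $\widetilde O(d^{3/2}/(n\epsilon))$ for realizable private online optimization. For private pairwise learning, the worst-case rate was obtained in \cite{XYHW,YLWYY} and the zero-risk bound \eqref{eq:old} in \cite{WLYZ}.

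One further bound follows from known results, and we do not claim it. For bounded nonnegative losses, privacy implies that the expected population risk is at most $e^\epsilon$ times the expected empirical risk, plus $O(\delta)$; see \cite{BST,WLF} for this argument. Running an optimal private empirical risk minimizer with the best budget $\epsilon'\le\epsilon\le1$ then gives the third row of Table~\ref{tab}. This already yields $O(P)$ at $\tau=0$, but it makes no use of smoothness. To our knowledge, the dimension-dependent branch of \eqref{eq:new} for $0<\alpha<1$, the lower bound $\Omega(P)$ at $\tau=0$, and the resulting minimax characterization have not appeared before.

We borrow several tools. The regularized exponential mechanism and its privacy analysis are due to \cite{GLL}. Generalization bounds that exploit injected gradient noise appear in \cite{MWZZ}, and the approximate non-expansiveness of subgradient steps in \cite{BFGT,LY}. Our private lower bound is a fingerprinting argument \cite{BUV,DSSUV}. It uses normalized scores as in \cite{Tar}, padding as in \cite{BST}, and repeated records as in \cite{SU}. We use a hard family in which records reveal or erase coordinates but never contradict each other, so that the optimal risk is zero.

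\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} contains the algorithms and results, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:conclusion} some open questions.

\section{Learning Setting and Preliminaries}\label{sec:setting}

The sample $S=(z_1,\dots,z_n)$, $n\ge2$, consists of independent draws from a distribution $\rho$ on a space $\Z$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\avg$ for a uniform average, and $[n]=\{1,\dots,n\}$. We set $0^0=1$. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Pointwise and Pairwise Learning}

A loss $f(\bw;\bz)$ depends on a model $\bw\in\W$ and on a tuple $\bz\in\Z^m$. The case $m=1$ is pointwise learning and $m=2$ is pairwise learning. Let $\I$ be the set of ordered $m$-tuples of distinct indices in $[n]$, and let $f_I$ be the loss on the examples indexed by $I\in\I$. The population and empirical risks are
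\[
F(\bw)=\E_{\bz\sim\rho^m}f(\bw;\bz),\qquad F_S(\bw)=\avg_{I\in\I}f_I(\bw).
\]
Let $\bw^*$ minimize $F$ over $\W$, and assume that $F^*=F(\bw^*)$ is finite. All results hold for both values of $m$ under the following standing assumption.

\begin{assumption}\label{ass}
The set $\W\subset\R^d$ is compact and convex, has nonempty interior, contains $0$, and lies in the unit ball. Each $f(\cdot;\bz):\R^d\to[0,\infty)$ is convex, and its subgradients at points of $\W$ have norm at most $1$. For a given $\alpha\in[0,1]$, any subgradients $g,g'$ at points $\bw,\bw'\in\R^d$ satisfy $|g-g'|\le|\bw-\bw'|^\alpha$.
\end{assumption}

Thus $\alpha=1$ gives smooth losses, and $\alpha=0$ gives, up to scaling, all nonnegative convex Lipschitz losses. Like \cite{WLYZ}, we regard the radius $R$, the Lipschitz constant $G$ and the H\"older constant $L$ as fixed. Rescaling $\bw$ by $R$ and dividing the loss by $\max\{GR,LR^{1+\alpha}\}$ reduces general values to Assumption~\ref{ass}.

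\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS}]
An algorithm $\A$ is $(\epsilon,\delta)$-DP if $\PP(\A(S)\in E)\le e^\epsilon\PP(\A(S')\in E)+\delta$ for every event $E$ and all $S,S'\in\Z^n$ that differ in one entry.
\end{definition}

Throughout, $\epsilon>0$, $\delta\in[0,1/3]$ and $\ell=\log(1/\delta)\in(1,\infty]$.

\subsection{Target of Utility Analysis}

Taking $\W$ to be the unit ball, define the minimax excess risk at noise level $\tau$ by
\[
\mathfrak M(\tau)=\sup_{\Z,f}\ \inf_{\A\ (\epsilon,\delta)\text{-DP}}\ \sup_{\rho:\,F^*\le\tau}\ \big(\E F(\A(S))-F^*\big),
\]
where $f$ satisfies Assumption~\ref{ass} and $\A$ takes values in $\W$. Our bounds involve the quantities
\begin{gather*}
\Psi(u)=\min\big\{d^{\frac{1-\alpha}2}u,\ u^{\frac{2\alpha}{1+\alpha}}\big\},\qquad
r_0=\frac{\min\{d,n\}^{\frac{1-\alpha}2}}{n},\\
\Gamma(\tau)=\max\Big\{\sqrt{\Psi(\tau)/n},\ r_0\Big\},\qquad
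\Pi=\frac{\sqrt{d\min\{d,\ell+\epsilon\}}}{n\epsilon}.
\end{gather*}
The function $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$. The ratio $\Psi(u)/u^2$ is decreasing and equals $n$ at $u=r_0$. Therefore, with $\bar\tau=\max\{\tau,r_0\}$,
\begin{equation}\label{eq:Gamma}
n\Gamma(\tau)^2=\Psi(\bar\tau)\qquad\text{and}\qquad 1/n\le\Gamma(\tau)\le\bar\tau .
\end{equation}

\section{Main Results}\label{sec:main}

We first state the minimax rate. The algorithms and the lower bound behind it follow.

\begin{theorem}[Minimax rate]\label{thm:main}
For all $n\ge2$, $d\ge1$, $\alpha,\tau\in[0,1]$, $\epsilon>0$ and $0\le\delta\le n^{-2\max\{1,\epsilon\}}$,
\[
c\min\{1,\Gamma(\tau)+\Pi\}\le\mathfrak M(\tau)\le C\min\{1,\Gamma(\tau)+\Pi\}.
\]
\end{theorem}

The theorem follows from Theorems~\ref{thm:em} and~\ref{thm:lower}, together with the fact that the output $0$ has excess risk at most $1$. If $\epsilon\le1$ and $\ell\le d$, then $r_0\le P$ and $\Pi\asymp P$, which gives \eqref{eq:new}.

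\begin{remark}
We have $\Gamma(0)\le n^{-(1+\alpha)/2}$ and $\Gamma(1)=n^{-1/2}$, and $\Pi\le\sqrt2P$ when $\epsilon\le\ell$. So the upper bound implies the rates in Theorems 3, 4, 6 and 7 of \cite{WLYZ}. The gain can be polynomial. Take $\alpha=1/2$, $\epsilon=1$, $\delta=n^{-2}$, $d\asymp n^{4/9}$ and $\tau=n^{-2/3}$, and ignore logarithms. The theorems of \cite{WLYZ} give $n^{-1/2}$. The third row of Table~\ref{tab}, the non-private bound of \cite{Sak} and the dimension-free branch all give $n^{-13/18}$. The minimax rate is $n^{-7/9}$.
\end{remark}

\subsection{DP-SGD for Pointwise and Pairwise Learning}

Algorithm~\ref{alg:sgd} is the method analyzed in \cite{WLYZ}, with the step size and the noise level set by one parameter $\gamma$. Here $g_I(\bw)$ is a subgradient of $f_I$ at $\bw$, chosen by a fixed measurable rule from $\bw$ and the examples in the tuple.

\begin{algorithm}[h]
\caption{DP-SGD}\label{alg:sgd}
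\begin{algorithmic}[1]
\STATE \textbf{Inputs:} sample $S$, parameter $\gamma>0$, number of steps $T$.
\STATE \textbf{Set:} $\bw_1=0$, $\eta=\gamma n/T$ and $\sigma^2=T/(d\gamma^2n^2)$.
\FOR{$t=1$ to $T$}
\STATE Draw $I_t$ uniformly from $\I$ and $\bb_t\sim\mathcal N(0,\sigma^2\mathbf I_d)$.
\STATE $\bw_{t+1}=\mathrm{Proj}_\W\big(\bw_t-\eta(g_{I_t}(\bw_t)+\bb_t)\big)$.
\ENDFOR
\STATE \textbf{return} $\bw_\priv=\frac1T\sum_{t=1}^T\bw_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy guarantee]\label{thm:sgdpriv}
Let $n\ge20$ and $\delta>0$. Algorithm~\ref{alg:sgd} is $(\epsilon,\delta)$-DP if
\begin{equation}\label{eq:cond}
\gamma\le\frac{\epsilon}{21\sqrt{d(\ell+\epsilon)}}\qquad\text{and}\qquad T\ge8d\gamma^2n^2\Big(\log(nd)+\frac\ell\epsilon\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:sgd}
Let $n\ge20$, $\delta>0$ and $F^*\le\tau$. For a sufficiently small universal $c$, choose
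\[
\gamma=\min\Big\{\frac{\epsilon}{21\sqrt{d(\ell+\epsilon)}},\ \frac{c}{n\Gamma(\tau)\log^{3/2}(nd)}\Big\},
\]
and let $T$ satisfy \eqref{eq:cond}. Then the output of Algorithm~\ref{alg:sgd} satisfies
\[
\E F(\bw_\priv)-F^*\le C\Big(\Gamma(\tau)\log^{3/2}(nd)+\frac{\sqrt{d(\ell+\epsilon)}}{n\epsilon}\Big).
\]
\end{theorem}

\begin{remark}
Our improvement concerns accuracy and not running time. The smallest $T$ in \eqref{eq:cond} is
\[
O\Big(1+\frac{n^2\epsilon^2}{\ell+\epsilon}\Big(\log(nd)+\frac\ell\epsilon\Big)\Big).
\]
This can exceed the counts $n$ and $n^{2/(1+\alpha)}$ in the utility theorems of \cite{WLYZ}. Their privacy guarantees (Theorems 2 and 5 there), however, require lower bounds on $\sigma^2$. For a fixed value of their constant $\beta$, these force $T=\Omega\big(\frac{n^2\epsilon^2}{\ell+\epsilon}(1+\frac{\ell}{\epsilon\log n})\big)$. So we need at most $O(\log(nd))$ times as many steps as any run that they certify to be private.
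\end{remark}

\subsection{An Exponential Mechanism with the Optimal Rate}

The logarithmic factor disappears for the mechanism of \cite{GLL}, with a temperature adapted to the noise level.

\begin{algorithm}[h]
\caption{Regularized exponential mechanism}\label{alg:em}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} sample $S$, noise level $\tau\ge0$, privacy parameters $\epsilon,\delta$.
\STATE \textbf{Set:} $\gamma=\min\{\frac1{8n\Pi},\frac1{408n\Gamma(\tau)}\}$ and $V_S(\bw)=\gamma ndF_S(\bw)+\frac d2|\bw|^2$.
\STATE \textbf{return} $\bw_\priv$ drawn from the density proportional to $e^{-V_S}$ on $\W$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and utility guarantees]\label{thm:em}
For every $\tau\ge0$, Algorithm~\ref{alg:em} is $(\epsilon,\delta)$-DP and satisfies
\[
\E F(\bw_\priv)-F^*\le24\,\Pi+1225\,\Gamma(\tau)+(F^*-\tau)_+ .
\]
\end{theorem}

The last term measures the cost of underestimating the noise level. It allows us to estimate $\tau$ from the data.

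\begin{corollary}[Unknown noise level]\label{cor}
For $n\ge6$, there is an $(\epsilon,\delta)$-DP algorithm that receives no information about $F^*$ and has expected excess risk at most $C(\Gamma(F^*)+\Pi)$ for every $\rho$.
\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha,\tau\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item $\mathfrak M(\tau)\ge\Gamma(\tau)/48$, even if the algorithm need not be private.
\item If $\delta\le n^{-2\max\{1,\epsilon\}}$, then $\mathfrak M(\tau)\ge\mathfrak M(0)\ge c\min\{1,\Pi\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The usual hard instances \cite{BFTT,BST} have linear losses without a common minimizer, so they do not give part (b). For $\delta>0$, part (b) raises the lower bound $1/(n\epsilon)$ of \cite{ACCD} for smooth interpolation problems to the optimal order.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

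We begin with the tools shared by the proofs. An algorithm is $(\lambda,r)$-R\'enyi differentially private (RDP) if its output laws on neighboring samples have R\'enyi divergence of order $\lambda$ at most $r$.

\begin{lemma}[Known facts on privacy]\label{lem:dp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \cite{Mir} Adding $\mathcal N(0,\sigma^2\mathbf I_d)$ to a statistic of $\ell_2$-sensitivity $2$ is $(\lambda,2\lambda/\sigma^2)$-RDP. RDP bounds of the same order add under adaptive composition. For $\delta>0$, $(1+2\ell/\epsilon,\epsilon/2)$-RDP implies $(\epsilon,\delta)$-DP.
\item \cite{BDRS} Let $r,p\in(0,0.1]$, and let a mechanism be $(\lambda,\lambda r)$-RDP for all $\lambda>1$. Applied to a uniformly random subset containing a fraction $p$ of the sample, it is $(\lambda,13p^2\lambda r)$-RDP for $1<\lambda<\log(1/p)/(4r)$.
\item \cite[Corollary 4.3]{GLL} Let $V,V'$ be $\mu$-strongly convex on $\W$, with $V-V'$ $K$-Lipschitz. The densities proportional to $e^{-V}$ and $e^{-V'}$ have R\'enyi divergence of order $\lambda$ at most $\lambda K^2/(2\mu)$.
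\end{enumerate}
\end{lemma}

Call a convex function $h:\W\to[0,\infty)$, together with a chosen subgradient field $g$, \emph{admissible} if
\[
|g(\bw)|\le\min\big\{1,\ 2h(\bw)^{\frac\alpha{1+\alpha}}\big\}\qquad\text{for all }\bw\in\W .
\]
Our upper bounds use no other property of the losses. The next lemma is a form of the self-bounding property in \cite{LY,SST}.

\begin{lemma}[Self-bounding property]\label{lem:self}
Each $f(\cdot;\bz)$ is admissible. If $h$ is admissible, then $h^{1/(1+\alpha)}$ is $2$-Lipschitz on $\W$.
\end{lemma}

\begin{proof}
Let $h=f(\cdot;\bz)$, let $g\ne0$ be a subgradient at $\bw$, and let $r>0$. Put $e=g/|g|$ and take a subgradient $g'$ at $\bw-re$. Then
\[
h(\bw)\ge h(\bw-re)+r\langle g',e\rangle\ge r(|g|-r^\alpha).
\]
Choosing $r=h(\bw)^{1/(1+\alpha)}$, or letting $r\downarrow0$ if $h(\bw)=0$, proves admissibility. Now let $h$ be admissible, put $\psi=h^{1/(1+\alpha)}$, and suppose $\psi(\bw)>\psi(\bw')$. The second claim follows from
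\[
\psi(\bw)^\alpha\big(\psi(\bw)-\psi(\bw')\big)\le h(\bw)-h(\bw')\le2\psi(\bw)^\alpha|\bw-\bw'| .\qedhere
\]
\end{proof}

We compare population and empirical risks by removing the first $m$ examples continuously. Let $\J\subset\I$ be the set of tuples that contain an index from $[m]$. Its proportion $\nu$ in $\I$ is $1/n$ or $(4n-6)/(n(n-1))$, so $\nu\le4/n$.

For $\theta\in[0,1]$, run the algorithm on $S$ with $f_J,g_J$ replaced by $\theta f_J,\theta g_J$ for all $J\in\J$. For a function $h$, define
\[
u_\theta(h)=\avg_{t\in[T]}\E h(\bw_t)\quad\text{for Algorithm~\ref{alg:sgd}},\qquad
u_\theta(h)=\E h(\bw_\priv)\quad\text{for Algorithm~\ref{alg:em}}.
\]
These expectations are over the randomness of the algorithm, with $S$ fixed. In $u_\theta(f_J)$, the argument $f_J$ is the unscaled loss.

\begin{lemma}[Excess risk via interpolation]\label{lem:interp}
Suppose that the following hold for every $S$.
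\begin{enumerate}[label=(\roman*)]
\item $u_1(F_S)\le F_S(\bw^*)+3/(2\gamma n)$.
\item For every admissible $h$, the map $\theta\mapsto u_\theta(h)$ is continuously differentiable and
\[
|\partial_\theta u_\theta(h)|\le\kappa\gamma\Big(\Psi(u_\theta(h))+\avg_{J\in\J}\Psi(u_\theta(f_J))\Big)+\zeta .
\]
\end{enumerate}
If $\tau\ge0$ and $\gamma\le1/(8\kappa n\Gamma(\tau))$, then
\[
\E F(\bw_\priv)-F^*\le\frac3{\gamma n}+\Gamma(\tau)+(F^*-\tau)_++4\zeta .
\]
\end{lemma}

\begin{proof}
Let $\bz'\sim\rho^m$ be independent of $S$. Put $v_J(\theta)=\E u_\theta(f_J)$ for $J\in\J$, and $v_\circ(\theta)=\E u_\theta(f(\cdot;\bz'))$. Let $U$ be the supremum of all these functions over $[0,1]$. It is finite because $F^*$ is finite and the losses are Lipschitz. By (ii) and the concavity of $\Psi$, each of these functions varies by at most $D=2\kappa\gamma\Psi(U)+\zeta$ on $[0,1]$.

At $\theta=1$ the algorithm treats the examples symmetrically. Hence $v_J(1)=\E u_1(F_S)\le F^*+3/(2\gamma n)$ for all $J$. At $\theta=0$ it does not depend on $z_1,\dots,z_m$, so $v_\circ(0)=v_{(1,\dots,m)}(0)$. It follows that $U\le F^*+3/(2\gamma n)+2D$.

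By convexity, $F^*\le\E F(\bw_\priv)\le v_\circ(1)\le U$. So it suffices to bound $x=U-F^*\ge0$. Write $\Gamma=\Gamma(\tau)$ and $y=(F^*-\tau)_+$. Since $\Psi(u)/u$ is nonincreasing, \eqref{eq:Gamma} gives
\[
\Psi(U)\le\Psi(\bar\tau+y+x)\le n\Gamma^2\Big(1+\frac{y+x}{\bar\tau}\Big)\le n\Gamma(\Gamma+y+x).
\]
As $4\kappa\gamma n\Gamma\le1/2$, we obtain $x\le\frac3{2\gamma n}+\frac12(\Gamma+y+x)+2\zeta$. Rearranging proves the lemma.
\end{proof}

It remains to check (i) and (ii) for the two algorithms. In both cases we write $s=d^{-1/2}$.

\subsection{Proofs for DP-SGD}

The parameters of Algorithm~\ref{alg:sgd} satisfy $\eta\sigma\sqrt T=s$. The second condition in \eqref{eq:cond} says that $\sigma^2\ge8(\log(nd)+\ell/\epsilon)$, and in particular $\sigma^2\ge20$.

\begin{proof}[Proof of Theorem~\ref{thm:sgdpriv}]
Each step applies a Gaussian mechanism of sensitivity $2$ to a randomly ordered uniform subset of size $m$. Use Lemma~\ref{lem:dp}(b) with $r=2/\sigma^2\le0.1$ and $p=m/n\le0.1$. The order $\lambda=1+2\ell/\epsilon$ is allowed, since $\lambda\le\sigma^2/4<\log(1/p)/(4r)$. After $T$ steps the R\'enyi divergence is at most
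\[
T\cdot13\cdot\frac4{n^2}\cdot\frac{2\lambda}{\sigma^2}=104\lambda d\gamma^2\le\frac{208}{441}\epsilon\le\frac\epsilon2 .
\]
Lemma~\ref{lem:dp}(a) finishes the proof.
\end{proof}

The next lemma shows that, given the sample, Lipschitz functions of an iterate fluctuate only at scale $s$.

\begin{lemma}[Concentration of iterates]\label{lem:conc}
Fix $S$ and $\theta$, and let $\sigma\ge1$. For every $1$-Lipschitz $\psi:\W\to\R$, every $t\in[T]$ and every $q\ge2$,
\[
\|\psi(\bw_t)-\E\psi(\bw_t)\|_q\le Cs\sqrt q .
\]
\end{lemma}

\begin{proof}
Consider two runs with randomness $\omega=(I_j,\bb_j)_{j\le T}$ and $\omega'=(I_j',\bb_j')_{j\le T}$, and put $\Delta_j=|\bw_j-\bw_j'|$. The subgradient fields are monotone and bounded by $1$, and the projection is non-expansive. Hence
\[
\Delta_{j+1}\le\sqrt{\Delta_j^2+4\eta^2}+e_j,\qquad e_j=2\eta\mathbf 1\{I_j\ne I_j'\}+\eta|\bb_j-\bb_j'| .
\]
By induction, $\Delta_{j+1}\le2\eta\sqrt j+\sum_{i\le j}e_i$. Define the metric $\mathsf d(\omega,\omega')=\sum_{j\le T}e_j$ and let $\Phi(\omega)=\psi(\bw_t)$. Since $\eta\sqrt T\le s$, we have $|\Phi(\omega)-\Phi(\omega')|\le2s+\mathsf d(\omega,\omega')$. Therefore
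\[
\widetilde\Phi(\omega)=\inf_{\omega'}\{\Phi(\omega')+\mathsf d(\omega,\omega')\}
\]
is $1$-Lipschitz for $\mathsf d$ and satisfies $\Phi-2s\le\widetilde\Phi\le\Phi$.

For fixed indices, $\widetilde\Phi$ is $\eta\sqrt T$-Lipschitz in $(\bb_1,\dots,\bb_T)$ for the Euclidean norm. Its mean over the noise changes by at most $2\eta$ when one index changes. Gaussian concentration and the bounded differences inequality \cite[Chapters 5 and 6]{BLM} give
\[
\E e^{\lambda(\widetilde\Phi-\E\widetilde\Phi)}\le e^{\lambda^2\eta^2T(\sigma^2+1)/2}\le e^{\lambda^2s^2}\qquad(\lambda\in\R).
\]
This yields the moment bound for $\widetilde\Phi$, and hence for $\Phi$.
\end{proof}

\begin{lemma}[Influence of one example]\label{lem:sgd}
Let $n\ge20$, $\gamma\le1$, $q=2\log(nd)$ and $\sigma^2\ge4q$. Then Algorithm~\ref{alg:sgd} satisfies condition (ii) of Lemma~\ref{lem:interp} with $\kappa=Cq^{3/2}$ and $\zeta=C/n$.
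\end{lemma}

\begin{proof}
Fix $S$ and $\theta$. Define
\[
A(u)=\max\{s^\alpha,u^{\frac\alpha{1+\alpha}}\},\qquad B(u)=\min\{u,su^{\frac\alpha{1+\alpha}}\}.
\]
Both functions are nondecreasing, and $B$ is concave. Considering the cases $u\le s^{1+\alpha}$ and $u>s^{1+\alpha}$ shows that $B(u)=\min\{u,sA(u)\}$ and $A(u)B(u)=s\Psi(u)$. In particular,
\begin{equation}\label{eq:AB}
B(u)A(v)\le s\Psi(\max\{u,v\})\le s\big(\Psi(u)+\Psi(v)\big).
\end{equation}

\textbf{Step 1: moments of losses and gradients.} Let $h$ be admissible with subgradient field $g$. Put $\psi_t=h(\bw_t)^{1/(1+\alpha)}$, $y_t=\E\psi_t$ and $\mu_t=\E h(\bw_t)$. Jensen's inequality gives $y_t^{1+\alpha}\le\mu_t$. By Lemmas~\ref{lem:self} and~\ref{lem:conc},
\[
\big\||g(\bw_t)|\big\|_q\le2\|\psi_t\|_q^\alpha\le2(y_t+Cs\sqrt q)^\alpha\le C\sqrt q\,A(\mu_t).
\]
By concavity, $\avg_tA(\mu_t)^2\le s^{2\alpha}+u_\theta(h)^{2\alpha/(1+\alpha)}\le2A(u_\theta(h))^2$. Together with $|g|\le1$, this gives
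\begin{equation}\label{eq:grad}
\Big(\avg_t\big\||g(\bw_t)|\big\|_q^2\Big)^{1/2}\le\min\big\{1,\ C\sqrt q\,A(u_\theta(h))\big\}.
\end{equation}
Next, $\E|h(\bw_t)-y_t^{1+\alpha}|\le2\mu_t$. By the mean value theorem and the Cauchy--Schwarz inequality, the same expectation is at most
\[
2\|\psi_t-y_t\|_2\big(y_t+\|\psi_t-y_t\|_2\big)^\alpha\le CsA(\mu_t).
\]
It is therefore at most $CB(\mu_t)$. Put $X=\avg_t(h(\bw_t)-y_t^{1+\alpha})$. Then $\|X\|_1\le CB(u_\theta(h))$ by the concavity of $B$. Also $|X|\le2$, because $y_t^{1+\alpha}$ lies in the range of $h$ on $\W$. Hence
\begin{equation}\label{eq:X}
\|X\|_{\frac q{q-1}}\le\|X\|_1^{1-\frac1q}2^{\frac1q}=e\,\|X\|_1^{1-\frac1q}(2e^{-q})^{\frac1q}\le C\big(B(u_\theta(h))+e^{-q}\big).
\end{equation}

\textbf{Step 2: the score of the trajectory.} Let $\bx_t$ be the noisy gradient used at step $t$. The iterates are functions of $\bx_1,\bx_2,\dots$ that do not involve $\theta$. Given $\bx_1,\dots,\bx_{t-1}$, the vector $\bx_t$ has density $p_\theta=\avg_{I\in\I}\phi_I$. Here $\phi_I$ is the Gaussian density with covariance $\sigma^2\mathbf I_d$, and with mean $\theta g_I(\bw_t)$ if $I\in\J$ and $g_I(\bw_t)$ otherwise. The scores
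\[
\xi_t=\partial_\theta\log p_\theta(\bx_t)=\nu\avg_{J\in\J}\frac{\phi_J(\bx_t)}{p_\theta(\bx_t)}Z_J(\bx_t),\qquad
Z_J(\bx)=\frac{\langle\bx-\theta g_J(\bw_t),g_J(\bw_t)\rangle}{\sigma^2},
\]
are martingale differences. All Gaussian means are bounded, so we may differentiate the joint density under the integral, and the derivative is continuous in $\theta$. Since $\sum_t\xi_t$ has mean zero, subtracting the constants $y_t^{1+\alpha}$ has no effect, and
\begin{equation}\label{eq:score}
\partial_\theta u_\theta(h)=\E\Big[X\sum_{t=1}^T\xi_t\Big].
\end{equation}

\textbf{Step 3: moments of the score.} Any two of the Gaussian means are at distance at most $2$. Thus $\int\phi_J(\phi_J/\phi_I)^{k}\le e^{2k(k+1)/\sigma^2}$ for $k>0$. The convexity of $x\mapsto x^{1-q}$ and the Cauchy--Schwarz inequality give
\[
\int p_\theta\Big|\frac{\phi_J}{p_\theta}Z_J\Big|^q
\le\avg_{I\in\I}\int\phi_J\Big(\frac{\phi_J}{\phi_I}\Big)^{q-1}|Z_J|^q
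\le e^{4q^2/\sigma^2}\Big(\frac{\sqrt{2q}\,|g_J(\bw_t)|}{\sigma}\Big)^q .
\]
In the last step we used that, under $\phi_J$, the variable $Z_J$ is a centered Gaussian with variance $|g_J(\bw_t)|^2/\sigma^2$. Since $\sigma^2\ge4q$, it follows that
\[
\|\xi_t\|_q\le\frac{e\sqrt{2q}\,\nu}{\sigma}\avg_{J\in\J}\big\||g_J(\bw_t)|\big\|_q .
\]
For $q\ge2$, martingale differences satisfy $\|\sum_t\xi_t\|_q^2\le(q-1)\sum_t\|\xi_t\|_q^2$ \cite{Rio}. Moreover $\nu\sqrt T/\sigma=\nu n\gamma/s\le4\gamma/s$. Minkowski's inequality and \eqref{eq:grad}, applied to each $f_J$, now give
\[
\Big\|\sum_t\xi_t\Big\|_q\le\frac{Cq\gamma}{s}\min\Big\{1,\ \sqrt q\avg_{J\in\J}A(u_\theta(f_J))\Big\}.
\]

Finally, apply H\"older's inequality to \eqref{eq:score} and use \eqref{eq:X} and \eqref{eq:AB}. We get
\[
|\partial_\theta u_\theta(h)|\le Cq^{3/2}\gamma\Big(\Psi(u_\theta(h))+\avg_{J\in\J}\Psi(u_\theta(f_J))\Big)+C\gamma\sqrt d\,qe^{-q}.
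\]
The last term is at most $C\sqrt d\,e^{-q/2}\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Fix $S$ and take $\theta=1$. Expanding the square and using convexity gives
\[
\E|\bw_{t+1}-\bw^*|^2\le\E|\bw_t-\bw^*|^2-2\eta\,\E[F_S(\bw_t)-F_S(\bw^*)]+\eta^2(1+d\sigma^2).
\]
Summing over $t$ yields $u_1(F_S)-F_S(\bw^*)\le\frac1{2\eta T}+\eta d\sigma^2=\frac3{2\gamma n}$, which is condition (i). For small $c$ we have $\gamma\le1$ by \eqref{eq:Gamma}, so Lemma~\ref{lem:sgd} gives condition (ii). For small $c$ we also have $\gamma\le1/(8\kappa n\Gamma(\tau))$. Lemma~\ref{lem:interp} and the bound $\zeta\le C\Gamma(\tau)$ prove the theorem.
\end{proof}

\subsection{Proofs for the Exponential Mechanism}

Let $Q$ have density proportional to $e^{-V}$ on $\W$, with $V$ $d$-strongly convex. Such a measure satisfies the isoperimetric inequality of a Gaussian with variance $s^2$; see \cite{BL} and \cite[Proposition 3.11]{GLL}. We use its standard consequence, Cheeger's inequality: for every Lipschitz function $\varphi$ having $0$ as a median,
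\begin{equation}\label{eq:cheeger}
\E_Q|\varphi|\le\sqrt{\pi/2}\;s\;\E_Q|\nabla\varphi| .
\end{equation}
The next lemma bounds the variance of a loss in terms of its mean, with no logarithmic factor.

\begin{lemma}[Variance bound]\label{lem:var}
Every admissible $h$ satisfies $\Var_Q(h)\le8\pi s^2\,\Psi(\E_Qh)$.
\end{lemma}

\begin{proof}
Let $k$ be $h$ minus one of its medians, and put $u=\E_Qh$ and $v=\E_Qk^2\ge\Var_Q(h)$. We may assume $v>0$. A median minimizes the mean absolute deviation and $h\ge0$, so $\E_Q|k|\le u$. Applying \eqref{eq:cheeger} to $\varphi=k|k|$ gives
\[
v\le\sqrt{8\pi}\,s\,\E_Q\big[|k|\,h^{\frac\alpha{1+\alpha}}\big].
\]
We bound the last expectation in two ways. By the Cauchy--Schwarz and Jensen inequalities, it is at most $v^{1/2}u^{\alpha/(1+\alpha)}$. Hence $v\le8\pi s^2u^{2\alpha/(1+\alpha)}$.

By two applications of H\"older's inequality, it is also at most
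\[
\big(\E_Q|k|^{1+\alpha}\big)^{\frac1{1+\alpha}}u^{\frac\alpha{1+\alpha}}
\le\big((\E_Q|k|)^{1-\alpha}v^\alpha u^\alpha\big)^{\frac1{1+\alpha}}\le(uv^\alpha)^{\frac1{1+\alpha}} .
\]
Hence $v\le(\sqrt{8\pi}\,s)^{1+\alpha}u\le8\pi s^2d^{(1-\alpha)/2}u$. The two bounds together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:em}]
\textbf{Privacy.} One example occurs in at most a fraction $2/n$ of the tuples. For neighboring samples, $V_S-V_{S'}$ is therefore $4\gamma d$-Lipschitz.

If $d\le\ell+\epsilon$, then $\gamma\le\epsilon/(8d)$, so $V_S-V_{S'}$ varies by at most $\epsilon$ on $\W$. The ratio of the two densities then lies in $[e^{-\epsilon},e^\epsilon]$. If $d>\ell+\epsilon$, then $\gamma^2\le\epsilon^2/(64d(\ell+\epsilon))$. Lemma~\ref{lem:dp}(c) bounds the divergence of order $\lambda=1+2\ell/\epsilon$ by $8\lambda\gamma^2d\le\epsilon/4$, and Lemma~\ref{lem:dp}(a) applies.

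\textbf{Condition (i).} We recall the standard argument. Let $\Xi(t)=\int_\W e^{-t(V_S(\bw)-V_S(\bw^*))}\,d\bw$. For $t\ge1$, restrict the integral to $\bw^*+(\W-\bw^*)/t$ and use convexity. This gives $\Xi(t)\ge t^{-d}\,\Xi(1)$. Differentiating at $t=1$ yields $u_1(V_S)\le V_S(\bw^*)+d$. Hence $\gamma nd\,u_1(F_S)\le\gamma ndF_S(\bw^*)+3d/2$, which is (i).

\textbf{Condition (ii).} The output law $Q$ at parameter $\theta$ has a $d$-strongly convex potential, and
\[
\partial_\theta u_\theta(h)=-\gamma nd\,\nu\avg_{J\in\J}\Cov_Q(h,f_J).
\]
We have $n\nu\le4$ and $|\Cov_Q(h,f_J)|\le\frac12(\Var_Qh+\Var_Qf_J)$. Lemma~\ref{lem:var} gives (ii) with $\kappa=16\pi\le51$ and $\zeta=0$.

Lemma~\ref{lem:interp} now applies. Since $3/(\gamma n)\le24\Pi+1224\Gamma(\tau)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Replace $f(\bw;\bz)$ by $f(\bw;\bz)-(f(0;\bz)-2)_+$. This preserves excess risks and does not increase $F^*$. The new losses take values in $[0,3]$ on $\W$. They remain admissible, since a loss that was shifted is at least $1$ on $\W$.

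Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. Passing to this size changes $r_0$, $\Gamma$ and $\Pi$ by constant factors. The algorithm has three stages.
\begin{enumerate}
\item Run Algorithm~\ref{alg:em} with $\tau=0$ on the first part, obtaining $\bw_0$.
\item Form $N\ge cn$ disjoint tuples from the second part, and let $\widehat F$ be the average loss of $\bw_0$ on them. Set $\hat\tau=2(\widehat F+\xi)_+$, where $\xi$ is Laplace with scale $3/(N\epsilon)$.
\item Return the output of Algorithm~\ref{alg:em} with $\tau=\hat\tau$ on the third part.
\end{enumerate}
Each example enters one stage, and each stage is $(\epsilon,\delta)$-DP given the earlier outputs. So the algorithm is $(\epsilon,\delta)$-DP.

Put $r=r_0+\Pi\ge\frac1n+\frac1{n\epsilon}$ and $a=F(\bw_0)\ge F^*$. Theorem~\ref{thm:em} gives $\E a\le2F^*+Cr$, and so $\E\hat\tau\le C(F^*+r)$. By the concavity of $\sqrt\Psi$ and by \eqref{eq:Gamma},
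\[
\E\Gamma(\hat\tau)\le r_0+\sqrt{\Psi(\E\hat\tau)/n}\le C(\Gamma(F^*)+\Gamma(r))\le C(\Gamma(F^*)+r).
\]
If $a=0$, then $(F^*-\hat\tau)_+=0$. If $a>0$, the inequality $2x-a\le x^2/a$ gives
\[
(F^*-\hat\tau)_+\le\big(2(a-\widehat F)-a\big)_++2|\xi|\le(a-\widehat F)^2/a+2|\xi| .
\]
Given $\bw_0$, the variable $\widehat F$ has mean $a$ and variance at most $3a/N$. Thus $\E(F^*-\hat\tau)_+\le3/N+6/(N\epsilon)\le Cr$. Applying Theorem~\ref{thm:em} to the third stage, conditionally on $\hat\tau$, finishes the proof.
\end{proof}

\subsection{Proofs for the Lower Bounds}

It suffices to treat $m=1$, because the pairwise loss $\frac12(f(\bw;z)+f(\bw;z'))$ has the same population risk and satisfies Assumption~\ref{ass}. All instances use the convex function
\[
H(x)=\int_0^{\max\{x,0\}}\min\{y,1\}\,dy .
\]
Its derivative is $1$-Lipschitz and takes values in $[0,1]$. Also $H(x)\ge x-\frac12$, with equality for $x\ge1$.

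\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix $K\in[d]$ and $\beta\in\{1,2\}$, and put $a=K^{-1/2}$. An example is either a null symbol with zero loss, or a pair $(j,y)\in[K]\times\{\pm1\}$ with loss $a^{1+\alpha}H(\beta-yw_j/a)$. The gradients have norm at most $a^\alpha\le1$. They differ by at most $a^\alpha\min\{1,|\bw-\bw'|/a\}\le|\bw-\bw'|^\alpha$. So Assumption~\ref{ass} holds. Draw $v$ uniformly from $\{\pm1\}^K$, let $\bw_v=(av,0)\in\W$, and let $\bw$ be the output of the algorithm.

\textbf{Case 1: $\tau\le r_0$.} Take $K=\min\{d,n\}$ and $\beta=1$. Give each $(j,v_j)$ probability $1/(2n)$, and give the remaining mass to the null symbol. Then $F(\bw_v)=0$. Coordinate $j$ is absent from the sample with probability at least $1/2$. On this event $v_j$ is independent of $\bw$. Hence $\PP(v_jw_j\le0)\ge1/4$, and
\[
\E F(\bw)\ge K\cdot\frac1{2n}\cdot\frac{a^{1+\alpha}}2\cdot\frac14=\frac{r_0}{16}=\frac{\Gamma(\tau)}{16}.
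\]

\textbf{Case 2: $\tau>r_0$.} Take $\beta=2$ and
\[
K=\big\lfloor\min\{d,\tau^{-\frac2{1+\alpha}}\}\big\rfloor,\qquad p=\frac{\tau}{2a^{1+\alpha}}\le\frac12,\qquad b=\frac13\min\Big\{1,\sqrt{\frac K{np}}\Big\}.
\]
An example is null with probability $1-p$. Otherwise $j$ is uniform on $[K]$, and $y=v_j$ with probability $(1+b)/2$. Then $F^*\le F(\bw_v)=pa^{1+\alpha}(\frac32-b)\le\tau$.

Put $x_j=v_jw_j/a$. Since $|\bw|\le1$, we have $\sum_{j\le K}x_j^2\le K$. Together with $H(x)\ge x-\frac12$, this gives
\[
F(\bw)-F(\bw_v)\ge\frac{\tau b}{2K}\sum_{j\le K}(1-x_j)\ge\frac{\tau b}{4K}\sum_{j\le K}(1-x_j)^2\ge\frac{\tau b}{4K}\sum_{j\le K}\mathbf 1\{x_j\le0\}.
\]
The laws of the sample before and after flipping $v_j$ have Kullback--Leibler divergence $\frac{np}Kb\log\frac{1+b}{1-b}\le\frac{3npb^2}K\le\frac13$. By Pinsker's inequality their total variation distance is at most $1/2$, so $\PP(x_j\le0)\ge1/4$. The expected excess risk is therefore at least
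\[
\frac{\tau b}{16}=\frac1{48}\min\Big\{\tau,\sqrt{2\tau K^{\frac{1-\alpha}2}/n}\Big\}\ge\frac{\Gamma(\tau)}{48}.
\]
The last step uses $\Psi(\tau)=\tau\min\{d,\tau^{-2/(1+\alpha)}\}^{(1-\alpha)/2}\le2\tau K^{(1-\alpha)/2}$ and \eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If $\epsilon>d$, then $\Pi\le1/n\le r_0$ and part (a) applies. Assume $\epsilon\le d$ and put $\Delta=\min\{d,\ell\}$. The condition on $\delta$ gives $\Delta\ge\max\{1,\epsilon\}$ and $\Pi\le\sqrt{2d\Delta}/(n\epsilon)$. With $c_0=e^{-23}$, define
\[
N=\min\big\{n,\lfloor\sqrt{d/\Delta}\rfloor\big\},\qquad k=c_0\min\Big\{\frac\Delta\epsilon,\frac nN\Big\},\qquad p=\frac{kN}n .
\]
Then $1\le N\le d$ and $\frac{c_0}3\min\{1,\Pi\}\le p\le c_0$.

\textbf{Step 1: the instance.} For $x\in\Z=\{-1,0,1\}^d$, let
\[
f(\bw;x)=\frac1d\sum_{j=1}^d|x_j|\,H\big(1-\sqrt d\,x_jw_j\big).
\]
The gradients have norm at most $1$ and differ by at most $\min\{1,|\bw-\bw'|\}$. So Assumption~\ref{ass} holds for every $\alpha$.

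Independently for each $j\in[d]$, draw a uniform sign $v_j$, a number $t_j\in(0,1)$ with density $1/(2\sqrt t)$, and independent Bernoulli$(t_j)$ variables $\xi_{1j},\dots,\xi_{Nj}$. Define $N$ records by $x^{(i)}_j=v_j\xi_{ij}$. Let $\rho$ choose each record with probability $k/n$, and the zero vector with probability $1-p$. Then $F(v/\sqrt d)=0$.

Let $\bw$ be the output of an $(\epsilon,\delta)$-DP algorithm. Let $a_j\in\{\pm1\}$ be the sign of $w_j$, with $a_j=1$ if $w_j=0$. Put $N_j=\sum_i\xi_{ij}$ and $e_j=\E[\frac{N_j}N\mathbf 1\{a_j\ne v_j\}]$. If $a_j\ne v_j$, then $H(1-\sqrt d\,v_jw_j)\ge1/2$. Hence
\begin{equation}\label{eq:risk}
\E F(\bw)\ge\frac p{2d}\sum_{j=1}^de_j .
\end{equation}
With $t_0=1/(16N)$, define the scores
\[
X_{ij}=\frac{\xi_{ij}-t_j}{\sqrt{t_j}}\mathbf 1\{t_j\ge t_0\},\qquad Y_i=\sum_{j=1}^dv_ja_jX_{ij}.
\]
Given $(t_j,v_j)_{j\le d}$, the $X_{ij}$ are independent and centered, with second moment at most $1$ and $|X_{ij}|\le4\sqrt N$.

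\textbf{Step 2: accuracy forces large scores.} Fix $j$. Let $G(\xi)$ be the mean of $v_ja_j$ given that the column $(\xi_{ij})_{i\le N}$ equals $\xi$. The sample depends on $t_j$ only through this column. Hence
\[
g(t):=\E[v_ja_j\mid t_j=t]=\sum_{\xi\in\{0,1\}^N}G(\xi)\prod_{i=1}^Nt^{\xi_i}(1-t)^{1-\xi_i}.
\]
A zero column carries no information about $v_j$, so $G(0)=0$ and $|g(t)|\le\min\{1,Nt\}$. Differentiation gives $t(1-t)g'(t)=\E[v_ja_j(N_j-Nt)\mid t_j=t]$. Integrating by parts,
\[
\E\Big[v_ja_j\sum_iX_{ij}\Big]=\frac12\int_{t_0}^1(1-t)g'(t)\,dt=\frac12\Big(\int_{t_0}^1g-(1-t_0)g(t_0)\Big)\ge\frac12\Big(\int_0^1g-\frac18\Big).
\]

Now $\int_0^1g$ is the mean of $v_ja_j$ when $t_j$ is drawn uniformly instead. In that case $N_j$ is uniform on $\{0,\dots,N\}$. The event $N_j=0$ contributes nothing to the mean. The event $1\le N_j\le N/8$ has probability at most $N/(8(N+1))$. The event $\{a_j\ne v_j,\ N_j>N/8\}$ has probability at most $16e_j$, because the uniform density is at most twice the true one. Therefore
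\[
\int_0^1g\ge\frac N{N+1}-\frac{2N}{8(N+1)}-32e_j\ge\frac38-32e_j .
\]
Summing over $j$ gives
\begin{equation}\label{eq:low}
\sum_{i=1}^N\E Y_i\ge\frac d8-16\sum_{j=1}^de_j .
\end{equation}

\textbf{Step 3: privacy forces small scores.} Generate the sample by first drawing $n$ labels in $\{0,1,\dots,N\}$, independently of the instance. Label $0$ stands for the zero vector and label $i\ge1$ for $x^{(i)}$. Fix $i\ge1$ and condition on the labels. Let $M$ be the number of occurrences of $i$, and let $S^\circ$ be the sample with these $M$ entries replaced by zero.

For a fixed instance, let $Q$ and $Q^\circ$ be the laws of the sign vector $a$ on inputs $S$ and $S^\circ$. Applying the definition of DP $M$ times gives $Q(E)\le e^{M\epsilon}Q^\circ(E)+\delta_M$ for every event $E$, where $\delta_M=Me^{M\epsilon}\delta$. Thus $Q=Q_1+Q_2$, where $Q_1=\min\{Q,e^{M\epsilon}Q^\circ\}$ and $Q_2$ has mass at most $\delta_M$.

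Put $\lambda=1/(64N)$, and let $\E'$ denote the expectation over the instance. The law $Q^\circ$ does not depend on $(\xi_{ij})_{j\le d}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E'\int e^{\lambda Y_i}dQ^\circ\le e^{\lambda^2d}$. Apply Jensen's inequality to the variable that equals $Y_i$ on the part $Q_1$ and $0$ on the part $Q_2$. This gives
\[
\exp\Big(\lambda\,\E'\!\int Y_i\,dQ_1\Big)\le e^{M\epsilon+\lambda^2d}+\delta_M\le e^{M\epsilon+\lambda^2d+\delta_M}.
\]
Also $|Y_i|\le\sum_j|X_{ij}|$ and $\E'\sum_j|X_{ij}|\le d$, so the part $Q_2$ contributes at most $d\delta_M$. Consequently,
\begin{equation}\label{eq:condY}
\E[Y_i\mid\text{labels}]\le\min\Big\{d,\ \frac{M\epsilon}\lambda+\lambda d+\Big(\frac1\lambda+d\Big)\delta_M\Big\}.
\end{equation}

The variable $M$ is binomial with mean $k$. Let $M_0=\ell/(4\epsilon)\ge\frac12\log n$, and suppose first that $\delta>0$. Since $k\le4c_0M_0$, the Chernoff bound gives $\PP(M>M_0)\le(4ec_0)^{M_0}\le n^{-10}$. On the event $M\le M_0$ we have $\delta_M\le M\delta^{3/4}\le Mn^{-3/2}$. Both bounds hold trivially when $\delta=0$.

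We now average \eqref{eq:condY} over the labels and sum over $i$. Using $N^2k\epsilon\le c_0d$, $Nk\le c_0n$ and $1/\lambda\le64d$, we obtain
\[
\sum_{i=1}^N\E Y_i\le64N^2k\epsilon+\frac d{64}+65d\,Nkn^{-3/2}+dNn^{-10}\le\Big(129c_0+\frac1{64}+\frac1{512}\Big)d\le\frac d{16}.
\]
Comparison with \eqref{eq:low} shows that $\sum_je_j\ge d/256$. By \eqref{eq:risk}, $\E F(\bw)\ge p/512$. So some instance with $F^*=0$ has expected excess risk at least $\frac{c_0}{1536}\min\{1,\Pi\}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the minimax excess risk of private convex learning as a function of the optimal risk, the H\"older exponent, the dimension, the sample size and the privacy parameters. The rate is the same for pointwise and pairwise losses. A regularized exponential mechanism attains it without prior knowledge of the noise level, and DP-SGD attains it up to a logarithmic factor.

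Three questions remain open. We do not know whether the logarithmic factor in Theorem~\ref{thm:sgd} is necessary for DP-SGD. We have not shown that the optimal rate can be reached for every $\alpha$ and $\tau$ with a nearly linear number of gradients. Finally, our upper bounds allow all $\delta\le1/3$, but for $\epsilon>1$ the private lower bound requires $\delta\le n^{-2\epsilon}$, and the exact dependence on $\delta$ beyond that range is not settled here.

\end{document}
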